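# Sequential Diversification for Users Who Get Bored

Claude

*Autonomous unpublished manuscript*

## Abstract

One reason to diversify a ranking is that people leave when they are shown near-repeats. The existing theory of sequential diversification omits this effect: an item retains the user with the same probability whatever came before it.

We let each item's continuation probability be an arbitrary nondecreasing function of its distance to the closest item already shown. We prove that the resulting problem has a sharp threshold. Compare an algorithm with the best ranking for a more demanding user, who needs $\gamma$ times as much novelty. For every $\gamma<2$, approximation within $n^{1-\varepsilon}$ is NP-hard. At $\gamma=2$ we obtain absolute constant factors for engagement, coverage diversity and sum diversity, in every metric space and for all response functions. For engagement the factor is exactly $1/2$, which is optimal under the Exponential Time Hypothesis.

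If halving the novelty lowers the odds of continuing by a factor of at most $\kappa$, no relaxed benchmark is needed. The best polynomial-time ratio is then $\Theta(1/\kappa)$ for engagement and coverage, and $\Theta(1/\kappa^2)$ for sum diversity.

## 1 Introduction

Search engines and recommender systems present items in order, and users may stop at any point. Building on Coppolillo et al. [8], Wang, Tu and Gionis [19] score a ranking by the expected diversity of the items that a user accepts before stopping. In their model, item $i$ is accepted with a fixed probability $p_i$, and the first rejection ends the session. They ask for guarantees under richer models of user behavior.

The main effect missing from that model is the influence of diversity on the user. The tenth copy of a relevant article is accepted as readily as the first. Practical methods assume otherwise. Maximal marginal relevance (MMR) [6], for instance, penalizes an item according to the most similar item ranked above it.

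Once this effect enters the continuation probabilities, showing an item changes the probabilities of all its neighbors. The dependence is also asymmetric. A highly relevant item may survive being shown after a similar, mediocre one, while the reverse order loses the user.

**Our contributions.** We give each item its own nondecreasing *response function*, which maps its novelty to its continuation probability. We study both diversity measures of [19], as well as *engagement*, the expected number of accepted items. A $\gamma$-demanding user needs $\gamma$ times the novelty to respond as the real user does. Our ratios are as follows.

| Benchmark | Engagement | Coverage | Sum diversity |
|---|---|---|---|
| $\gamma$-demanding user, $\gamma<2$: hardness | $n^{-1+\varepsilon}$ | $n^{-1+\varepsilon}$ | $n^{-2+\varepsilon}$ |
| $2$-demanding user: algorithm | $1/2$ (optimal) | $4/27$ | $1/67$ |
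| Real user, $\kappa$-smooth responses: algorithm | $1/(2\kappa)$ | $4/(27\kappa)$ | $1/(67\kappa^2)$ |
| Real user, $\kappa$-smooth responses: hardness | $1/\kappa+\varepsilon$ | $1/\kappa+\varepsilon$ | $1/\kappa^2+\varepsilon$ |

The model of [19] is contained in the case $\kappa=1$, with no restriction on the probabilities. MMR itself can lose a factor $\Omega(n)$, already for $\kappa=2$ on the real line (Example 1).

All three algorithms assign each selected item a radius, which is the novelty promised to it, and display the items by decreasing radius. Measured against a $2$-demanding user, the conflicts among these promises behave like those of a chordal graph (Lemma 1). Independent-set problems can therefore be solved without loss relative to the benchmark. Fixing the display order has a cost, and for engagement a prophet inequality bounds it by a factor of two. We prove that this loss is unavoidable.

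## 2 Related Work

For sum diversity with fixed probabilities, Wang et al. [19] obtain ratio $1/2$ when all probabilities are equal. For probabilities in $[a,b]$, their polynomial-time ratios tend to zero as $a\to0$ or $b\to1$. For coverage they appeal to ordered submodularity [12], an argument that needs the distribution of the session length to be independent of the order. For unequal fixed probabilities, a constant factor for coverage follows from Tang and Yuan [18]. In the ranking models of Asadpour et al. [2] and Kleinberg et al. [12], the user's patience does not depend on what is shown.

History-dependent responses appear in other settings. Cao et al. [5] discount an item by the number of earlier items of the same type. Gatti et al. [10] study pairwise externalities between advertisements, with no metric structure. We know of no earlier guarantee for item-specific responses to novelty in a general metric.

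When all items have the same threshold response, our problem reduces to finding a large separated set. In that case the role of the factor two is classical [11, 16].

We borrow several tools:

- Filtering points by increasing radius is due to Plesník [15].
- Algorithm 1 is Frank's algorithm for chordal graphs [9], later extended to other elimination orders [1, 20].
- Theorem 3 uses the threshold argument for prophet inequalities of Samuel-Cahn [17].
- Our rounding is a contention-resolution scheme in the spirit of [7].
- Lemma 6 is a fractional form of the greedy analysis for dispersion [3, 4].

## 3 Preliminaries

Let $U$ be a set of $n$ items with a metric $d$. Distinct items may be at distance zero. Each item $i$ has a nondecreasing *response function* $p_i:[0,\infty]\to[0,1]$. Distances and probabilities are rational, and responses can be evaluated in polynomial time.

In a sequence $O=(o_1,\dots,o_m)$ of distinct items, the *novelty* of $o_t$ is
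$$\delta_t=\min_{s<t}d(o_s,o_t),\qquad \delta_1=\infty .$$
For $\gamma\ge1$, the *$\gamma$-demanding user* examines the items in order. She accepts $o_t$ and continues with probability $p_{o_t}(\delta_t/\gamma)$, and otherwise quits. The *real user* has $\gamma=1$.

### 3.1 Problem Definition

We evaluate the set $A$ of accepted items by one of three monotone measures.

- **Additive:** $f(A)=\sum_{i\in A}v_i$ with $v_i\ge0$. Engagement is the case $v_i=1$.
- **Coverage:** $f(A)=|\bigcup_{i\in A}X(i)|$, where $X(i)$ is the attribute set of item $i$.
- **Sum diversity:** $f(A)=\sum_{\{i,j\}\subseteq A}d(i,j)$.

Engagement is also a coverage measure, with one private attribute per item.

**Definition 1.** Let $\mathcal S_\gamma(O)=\mathbb E[f(A)]$ for the $\gamma$-demanding user, and let $\mathrm{OPT}_\gamma=\max_O\mathcal S_\gamma(O)$.

**Problem 1.** Given $U$, $d$, the responses and $f$, find a sequence $O$ maximizing $\mathcal S_1(O)$.

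An algorithm is a *$(\gamma,\rho)$-approximation* if its output satisfies $\mathcal S_1(O)\ge\rho\,\mathrm{OPT}_\gamma$, in expectation if it is randomized. The case $\gamma=1$ is approximation in the ordinary sense.

**Definition 2.** The responses are *$\kappa$-smooth* if, for all $i$ and $\delta$,
$$p_i(\delta)\bigl(1-p_i(\delta/2)\bigr)\le\kappa\,p_i(\delta/2)\bigl(1-p_i(\delta)\bigr).$$

For example, a logistic response with log-odds $\mathrm{rel}_i+s\ln\delta$, where $s\ge 0$, is $2^s$-smooth for any relevance scores.

### 3.2 Basic Properties and Complexity

**Observation 1.** Appending items to a sequence cannot decrease its value, and neither can raising its acceptance probabilities. Deleting items cannot decrease the novelty of those that remain.

The claim about probabilities follows by using the same uniform random number for each decision before and after the change. By the first claim, our algorithms may output partial rankings.

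**Example 1 (MMR).** Put item $i$ at the point $a_i=(n^2+1)^i$ of the real line, and let $p_i(\delta)=\delta/(\delta+a_i)$. These responses are $2$-smooth. The log-odds of an item equal its MMR score with relevance $-\ln a_i$ and similarity $-\ln d$. Hence MMR always appends the item most likely to be accepted.

Whatever item it starts from, MMR shows item 1 first or second. Every later item $i$ has novelty below $a_i$ and is accepted with probability below $1/2$, so engagement is at most $3$. In the order $n,n-1,\dots,1$, all odds are at least $n^2$, and engagement is at least $n-1$.

The following lower bounds are proved in Appendix A.

**Theorem 1.** *Fix $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, none of the following exists in polynomial time.*

*(a) For fixed $\gamma<2$: a $(\gamma,n^{-1+\varepsilon})$-approximation for engagement, or a $(\gamma,n^{-2+\varepsilon})$-approximation for sum diversity.*

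*(b) For $\kappa$-smooth responses with fixed rational $\kappa\ge1$: a $(1,1/\kappa+\varepsilon)$-approximation for engagement, or a $(1,1/\kappa^2+\varepsilon)$-approximation for sum diversity.*

**Theorem 2.** *Under the Exponential Time Hypothesis (ETH), engagement has no polynomial-time $(2,1/2+\varepsilon)$-approximation for any fixed $\varepsilon>0$.*

## 4 Ordered Packings

In this section we replace the history-dependent probabilities by fixed probabilities subject to packing constraints.

A *candidate* is a pair $c=(i_c,R_c)$ consisting of an item and a radius
$$R_c\in\{d(i_c,j)/2:j\ne i_c\}\cup\{\infty\}.$$
Put $p_c=p_{i_c}(R_c)$ and $q_c=1-p_c$. Let $\mathcal C$ be the set of the at most $n^2$ candidates. Fix a total order $\prec$ on $\mathcal C$ in which larger radii come first, and define
$$K_c=\{b\preceq c:\ i_b=i_c\ \text{ or }\ d(i_b,i_c)<R_c\}.$$
Note that $c\in K_c$. For a vector $w$ indexed by candidates, we write $w(S)=\sum_{c\in S}w_c$.

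**Definition 3.** A family $S\subseteq\mathcal C$ is an *ordered packing* if $|S\cap K_c|\le1$ for every $c\in S$. It is *sparse* if $|S\cap K_c|\le1$ for every $c\in\mathcal C$.

Both properties pass to subfamilies, and every sparse family is an ordered packing. The definition of $K_c$ gives the following.

**Observation 2.** If an ordered packing is displayed in the order $\prec$, its items are distinct and each $i_c$ has novelty at least $R_c$. On examining $i_c$, the real user accepts it with probability at least $p_c$.

Through Section 7, let $(o_1,\dots,o_n)$ be a sequence attaining $\mathrm{OPT}_2$, with novelties $\delta_t$. Put $c_t=(o_t,\delta_t/2)$. The $2$-demanding user, on examining $o_t$, accepts it with probability exactly $p_{c_t}$.

**Lemma 1.** *The family $\{c_1,\dots,c_n\}$ is sparse.*

*Proof.* Suppose that $c_s,c_t\in K_c$ with $s<t$. Since $o_s\ne o_t$, we have $R_c>0$, and both items are at distance less than $R_c$ from $i_c$. Since $c_t\preceq c$, we have $R_c\le\delta_t/2$. Hence
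$$d(o_s,o_t)<2R_c\le\delta_t\le d(o_s,o_t),$$
a contradiction. ∎

The lemma constrains the benchmark at every candidate, including those it does not use. An algorithm has to satisfy the constraints only at the candidates it selects.

## 5 Engagement and Additive Measures

### 5.1 The Two-Pass Algorithm

We first find an ordered packing that is at least as heavy as every sparse family.

**Algorithm 1.** The input is a weight vector $w\in\mathbb R^{\mathcal C}$.

1. For each $c$ from last to first in $\prec$, set $y_c=\max\{0,\ w_c-\sum_{b\succ c:\,c\in K_b}y_b\}$.
2. Start with $S=\emptyset$. For each $c$ from first to last, add $c$ to $S$ if $y_c>0$ and $S\cap K_c=\emptyset$.

Keeping one running sum per item, the algorithm uses $O(n^3)$ arithmetic operations.

**Lemma 2.** *The output $S$ is an ordered packing, and $w(S)\ge w(T)$ for every sparse $T$.*

*Proof.* Step 2 ensures the first claim, because $K_c$ contains no candidate after $c$. Step 1 gives $w_c\le\sum_{b:\,c\in K_b}y_b$ for all $c$, with equality when $y_c>0$. Step 2 also ensures that $S\cap K_b\neq\emptyset$ whenever $y_b>0$. Therefore
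$$w(T)\le\sum_b y_b|T\cap K_b|\le\sum_b y_b\le\sum_b y_b|S\cap K_b|=w(S).\qquad∎$$

### 5.2 Pricing the Risk of Quitting

We now choose the weights by charging a price $\lambda$ per unit of quitting probability.

**Theorem 3.** *Every additive measure has a deterministic polynomial-time $(2,1/2)$-approximation.*

*Proof.* Put $r_c=v_{i_c}p_c$, and define
$$\varphi(S)=\frac{r(S)}{1+q(S)},\qquad \lambda^*=\max_{T\text{ sparse}}\varphi(T).$$
Consider a list of candidates $b_1,\dots,b_m$ with distinct items, accepted with probabilities $p_{b_t}$. Let $s_t=\prod_{j\le t}p_{b_j}$. Since $\sum_t s_{t-1}q_{b_t}=1-s_m$, for every $\lambda$ the value of the list is
$$\sum_t s_{t-1}r_{b_t}=\lambda(1-s_m)+\sum_t s_{t-1}\,(r_{b_t}-\lambda q_{b_t}).\tag{1}$$

*Upper bound.* Apply (1) to $c_1,\dots,c_n$ with $\lambda=\lambda^*$. Let $T$ consist of those $c_t$ with $r_{c_t}>\lambda^*q_{c_t}$. This family is sparse by Lemma 1, so $r(T)-\lambda^*q(T)\le\lambda^*$. Thus $\mathrm{OPT}_2\le2\lambda^*$.

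*Lower bound.* Let $S$ be an ordered packing and let $\lambda=\varphi(S)$. Then $\sum_{c\in S}(r_c-\lambda q_c)=\lambda$. Delete the candidates whose term is negative and display the rest in the order $\prec$. By (1) and Observations 1 and 2, the value for the real user is at least $\lambda(1-s_m)+s_m\lambda=\lambda$.

*Search.* It remains to find an ordered packing with $\varphi(S)\ge\lambda^*$. We maintain an interval $[\ell,h]$ and an ordered packing $S$ such that $\varphi(S)\ge\ell$ and $\lambda^*\le h$. Initially the interval is $[0,r(\mathcal C)]$ and $S=\emptyset$.

At the midpoint $\lambda$, run Algorithm 1 with $w=r-\lambda q$, obtaining $S'$. If $w(S')\ge\lambda$, then $\varphi(S')\ge\lambda$, and we set $\ell=\lambda$ and $S=S'$. Otherwise Lemma 2 gives $\varphi(T)<\lambda$ for every sparse $T$, and we set $h=\lambda$.

Let $D$ be a common denominator of all $r_c$ and $q_c$. On ordered packings, distinct values of $\varphi$ differ by at least $(D(n+1))^{-2}$. After polynomially many steps $h-\ell$ is smaller than this, and then $\varphi(S)\ge\lambda^*$. ∎

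## 6 Sequential Coverage Diversity

The diversity measures are not additive, so we pass to a fractional relaxation. The same relaxation and rounding are used again in Section 7.

### 6.1 Relaxation and Rounding

Define
$$\mathcal P=\Bigl\{x\in\mathbb R_{\ge0}^{\mathcal C}:\ x(K_c)\le1\text{ for all }c,\quad\sum_c q_cx_c\le1\Bigr\}.$$
For $0\le u\le t\le n$, put $\sigma_{u,t}=\prod_{j=u+1}^tp_{c_j}$. Define $x^u$ by $x^u_{c_t}=\sigma_{u,t-1}$ for $t>u$, with all other coordinates zero. These are the examination probabilities in the benchmark, given that its first $u$ items were accepted.

**Lemma 3.** *Every $x^u$ belongs to $\mathcal P$.*

*Proof.* Its coordinates are at most one, and its support is sparse by Lemma 1. Also $\sum_cq_cx^u_c=1-\sigma_{u,n}\le1$. ∎

**Algorithm 2.** The input is $x\in\mathcal P$ and a rate $\alpha>0$.

1. Sample each candidate $c$ independently with probability $1-e^{-\alpha x_c}$.
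2. Keep $c$ if it is the only sampled member of $K_c$.
3. Display the kept candidates, which form an ordered packing, in the order $\prec$.

**Lemma 4.** *Suppose that the user accepts each kept candidate $c$ that she examines with probability at least $p_c$.*

*(i) For $B\subseteq\mathcal C$, some member of $B$ is accepted with probability at least*
$$e^{-2\alpha}(1-e^{-\alpha})\min\Bigl\{1,\sum_{c\in B}x_cp_c\Bigr\}.$$

*(ii) If $b\prec c$ and $b\notin K_c$, then both are accepted with probability at least $\alpha^2e^{-3\alpha}\,x_bp_b\,x_cp_c$.*

*Proof.* Lay out rectangles from left to right in the order $\prec$, where the rectangle of $c$ has width $\alpha x_c$ and height one. Draw a Poisson process of unit intensity on their union. Sample $c$ if its rectangle contains a point. This reproduces Step 1.

Given the horizontal coordinates, the heights are independent and uniform. We may therefore let the user accept an examined candidate exactly when the height of its leftmost point is at most her acceptance probability.

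Call the part of rectangle $c$ below height $p_c$ *good*, and the remainder *bad*. The total bad area is at most $\alpha$. For a location $\xi$ in rectangle $c$, let $Z(\xi)$ consist of the locations to its left that are bad or lie in a rectangle of $K_c$. Its area is at most $2\alpha$.

Call a good point $\xi$ *safe* if $Z(\xi)$ contains no point. A safe point is the leftmost point of its rectangle, and its candidate is kept. All points to its left are good, so its candidate is also accepted.

We use the Mecke equation [13, Chapter 4]. It says that the expected number of points, or pairs of points, with a given property is the integral, over their locations, of the probability that the property holds once points are added at those locations.

(i) Let $y=\sum_{c\in B}x_cp_c$, so that the good region of $B$ has area $\alpha y$. Consider a location $\xi$ in this region, with area $u$ of the region to its left. A point added at $\xi$ is both safe and the leftmost good point of $B$ with probability at least $e^{-2\alpha-u}$. At most one point has this property. The desired probability is thus at least
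$$\int_0^{\alpha y}e^{-2\alpha-u}\,du=e^{-2\alpha}(1-e^{-\alpha y})\ge e^{-2\alpha}(1-e^{-\alpha})\min\{1,y\}.$$

(ii) Let $\xi$ and $\xi'$ be good locations of $b$ and $c$. Since $b\prec c$ and $b\notin K_c$, neither lies in $Z(\xi)\cup Z(\xi')$. This union has area at most $3\alpha$, so points added at $\xi$ and $\xi'$ are both safe with probability at least $e^{-3\alpha}$. There is at most one such safe pair. Integrating over the two good regions proves the claim. ∎

### 6.2 The Coverage Guarantee

**Theorem 4.** *Coverage diversity has a randomized polynomial-time $(2,4/27)$-approximation.*

*Proof.* For an attribute $a$, let $B_a=\{c:a\in X(i_c)\}$. Use linear programming to maximize
$$\sum_a\min\Bigl\{1,\sum_{c\in B_a}x_cp_c\Bigr\}$$
over $\mathcal P$. The benchmark user accepts $o_t$ with overall probability $x^0_{c_t}p_{c_t}$. By a union bound and Lemma 3, the maximum is at least $\mathrm{OPT}_2$.

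Run Algorithm 2 on a maximizer with $e^{-\alpha}=2/3$. Apply Lemma 4(i) to each $B_a$, and note that $e^{-2\alpha}(1-e^{-\alpha})=4/27$. ∎

## 7 Sequential Sum Diversity

Sum diversity depends on joint acceptance probabilities, which can be much larger than the products of the marginals. We show that a product formula is nevertheless adequate for some suffix of the benchmark.

For $x,y\in\mathbb R^{\mathcal C}_{\ge0}$ and $z\in U$, define
$$M(x)=\sum_cx_cp_c,\qquad L_z(x)=\sum_cx_cp_c\,d(z,i_c),$$
$$Q(x,y)=\sum_{b,c}x_bp_b\,y_cp_c\,d(i_b,i_c),\qquad V(x)=\tfrac12Q(x,x).$$
Let $\mathcal P_z$ consist of the vectors of $\mathcal P$ supported on candidates with $i_c\ne z$ and $R_c\le d(z,i_c)$. These candidates retain their promised novelty if $z$ is shown first. Our surrogate objective is
$$G_z(x)=p_z(\infty)\bigl(L_z(x)+V(x)\bigr).$$

**Lemma 5.** *For some $u\ge1$, we have $x^u\in\mathcal P_{o_u}$ and $G_{o_u}(x^u)\ge\mathrm{OPT}_2/2$.*

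*Proof.* Membership holds for every $u\ge 1$, by Lemma 3 and because $\delta_t\le d(o_u,o_t)$ for $t>u$. Define
$$g_u=p_{c_u}\sum_{u\le s<t}\sigma_{u,s}\,\sigma_{u,t}\,d(o_s,o_t).$$
In this sum, the terms with $s=u$ add up to $L_{o_u}(x^u)$, and the others add up to $V(x^u)$. Hence $g_u\le G_{o_u}(x^u)$.

Put $\omega_1=1$ and $\omega_u=\sigma_{0,u-1}q_{c_u}$ for $u\ge2$. Then $\sum_u\omega_u\le2$. For $s<t$, the coefficient of $d(o_s,o_t)$ in $\sum_u\omega_ug_u$ is
$$\sigma_{0,t}\Bigl(\sigma_{1,s}+\sum_{u=2}^sq_{c_u}\sigma_{u,s}\Bigr)=\sigma_{0,t},$$
because the terms $q_{c_u}\sigma_{u,s}=\sigma_{u,s}-\sigma_{u-1,s}$ telescope. This coefficient is the probability that both items are accepted. So $\sum_u\omega_ug_u=\mathrm{OPT}_2$, and some $g_u$ is at least $\mathrm{OPT}_2/2$. ∎

**Lemma 6.** *For a fixed integer $m\ge2$, one can find in polynomial time an item $z$ and $x\in\mathcal P_z$ with $G_z(x)\ge(1-1/m)^2\,\mathrm{OPT}_2/4$.*

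*Proof.* Assume $\mathrm{OPT}_2>0$. Take $u$ from Lemma 5, and let $z=o_u$ and $x^*=x^u$. Then $u<n$ and
$$0<p_{c_{u+1}}\le M(x^*)\le n\,p_{c_{u+1}}.$$
We try every item, every candidate, and a geometric grid of $O(\log n)$ values. In one of these trials we know $z$ and a number $\mu$ with $(1-1/m)M(x^*)\le\mu\le M(x^*)$. We skip infeasible trials and return the result with the largest surrogate value.

Start with $x^{(0)}=0$. For $k=0,\dots,m-1$, solve the linear program
$$\max\bigl\{L_z(y)+Q(x^{(k)},y):\ y\in\mathcal P_z,\ M(y)\ge\mu\bigr\}$$
and set $x^{(k+1)}=x^{(k)}+y/m$ for an optimal $y$. Then $M(x^{(k)})\ge k\mu/m$, and $x^{(m)}\in\mathcal P_z$ by convexity.

For every item $j$, the triangle inequality gives
$$V(x^*)\le M(x^*)\sum_cx^*_cp_c\,d(i_c,j).$$
Summing this over $j=i_b$ with weights $x^{(k)}_bp_b$ yields
$$Q(x^{(k)},x^*)\ge\frac{M(x^{(k)})}{M(x^*)}V(x^*)\ge\frac km\Bigl(1-\frac1m\Bigr)V(x^*).$$
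The vector $x^*$ is feasible in every step. So step $k$ increases $L_z+V$ by at least $\bigl(L_z(x^*)+Q(x^{(k)},x^*)\bigr)/m$. Summing over $k$,
$$L_z(x^{(m)})+V(x^{(m)})\ge L_z(x^*)+\tfrac12(1-1/m)^2V(x^*).$$
Multiply by $p_z(\infty)$ and apply Lemma 5. ∎

**Theorem 5.** *Sum diversity has a randomized polynomial-time $(2,1/67)$-approximation.*

*Proof.* Take $z$ and $x$ from Lemma 6 with $m=300$. Display $z$, followed by the output of Algorithm 2 with $\alpha=2/3$. Condition on $z$ being accepted, which has probability $p_z(\infty)$. Lemma 4 applies because $x\in\mathcal P_z$. Put
$$\beta=\alpha^2e^{-3\alpha}=\frac4{9e^2}.$$

First consider the pairs containing $z$. By Lemma 4(i) with singleton sets, they contribute at least
$$e^{-2\alpha}(1-e^{-\alpha})L_z(x)\ge2\beta L_z(x),$$
where we used $e^{2/3}-1>8/9$.

Next, the pairs $b\prec c$ with $b\in K_c$ satisfy $d(i_b,i_c)\le R_c\le d(z,i_c)$. Their share of $V(x)$ is therefore at most
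$$\sum_cx_cp_c\,d(z,i_c)\,x(K_c)\le L_z(x).$$
By Lemma 4(ii), the remaining pairs contribute at least $\beta\bigl(V(x)-L_z(x)\bigr)$.

Adding the two contributions and removing the conditioning, the expected value is at least
$$\beta\,G_z(x)\ge\frac{(299/300)^2}{9e^2}\,\mathrm{OPT}_2\ge\frac{\mathrm{OPT}_2}{67}.\qquad∎$$

## 8 Guarantees Against the Real User

For smooth responses, random thinning turns a ranking for the real user into one for the demanding user.

**Lemma 7.** *For $\kappa$-smooth responses, $\mathrm{OPT}_2\ge\mathrm{OPT}_1/\kappa$ for additive and coverage measures, and $\mathrm{OPT}_2\ge\mathrm{OPT}_1/\kappa^2$ for sum diversity.*

*Proof.* Take a sequence attaining $\mathrm{OPT}_1$. Let $a_t\ge a'_t$ be the acceptance probabilities of its $t$-th item for the real and the $2$-demanding user. Truncate the sequence so that every $a_t$ is positive.

Retain item $t$ independently with probability $\theta_t=(1-a_t)/(1-a'_t)$. If $a_t=1$, smoothness forces $a'_t=1$, and we set $\theta_t=1$. Show the retained items to the $2$-demanding user. By Observation 1, we obtain a lower bound on the value by assuming that her acceptance probabilities remain $a'_t$.

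Once reached, position $t$ of the original sequence now ends the session with probability $\theta_t(1-a'_t)=1-a_t$. So the stopping position has the same distribution as for the real user. Given that position, each earlier item is accepted independently with probability $\theta_ta'_t/a_t$, which is at least $1/\kappa$ by smoothness.

Thus each accepted item and each covered attribute is preserved with probability at least $1/\kappa$. Each accepted pair is preserved with probability at least $1/\kappa^2$. Some outcome of the thinning attains at least the expected value. ∎

Combining Lemma 7 with Theorems 3–5 gives ratios that match Theorem 1(b) up to absolute constants.

**Theorem 6.** *For $\kappa$-smooth responses, the algorithms above have ordinary approximation ratios $1/(2\kappa)$ for additive measures, $4/(27\kappa)$ for coverage, and $1/(67\kappa^2)$ for sum diversity. They do not need to know $\kappa$.*

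**Remark.** In an ultrametric, such as the distance induced by a topic hierarchy, smoothness is unnecessary. Two points at distance less than $R$ from a third are at distance less than $R$ from each other. Lemma 1 then holds without halving the radii, and Theorems 3–5 hold against $\mathrm{OPT}_1$ for arbitrary responses.

## 9 Conclusion

When continuation depends on novelty, a factor of two in novelty separates near-total inapproximability from constant-factor guarantees. At this threshold the optimal ratio for engagement is $1/2$, assuming ETH. For smooth responses we determined the ordinary approximability of all three measures up to absolute constants.

We do not claim that the constants $4/27$ and $1/67$ are tight, and we have not evaluated the algorithms experimentally. Two further questions remain open: how the best ratio changes for $\gamma>2$, and what is possible when the user remembers only a window of recent items.

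## References

[1] K. Akcoglu, J. Aspnes, B. DasGupta, M.-Y. Kao. Opportunity cost algorithms for combinatorial auctions. In *Computational Methods in Decision-Making, Economics and Finance*, 2002.

[2] A. Asadpour, R. Niazadeh, A. Saberi, A. Shameli. Sequential submodular maximization and applications to ranking an assortment of products. arXiv:2002.09458.

[3] B. Birnbaum, K. Goldman. An improved analysis for a greedy remote-clique algorithm using factor-revealing LPs. *Algorithmica*, 2009.

[4] A. Borodin, H. C. Lee, Y. Ye. Max-sum diversification, monotone submodular functions and dynamic updates. *PODS*, 2012.

[5] J. Cao, W. Sun, Z.-J. M. Shen, M. Ettl. Fatigue-aware bandits for dependent click models. *AAAI*, 2020.

[6] J. Carbonell, J. Goldstein. The use of MMR, diversity-based reranking for reordering documents and producing summaries. *SIGIR*, 1998.

[7] C. Chekuri, J. Vondrák, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 2014.

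[8] E. Coppolillo, G. Manco, A. Gionis. Relevance meets diversity: A user-centric framework for knowledge exploration through recommendations. *KDD*, 2024.

[9] A. Frank. Some polynomial algorithms for certain graphs and hypergraphs. *Proceedings of the Fifth British Combinatorial Conference*, 1976.

[10] N. Gatti, M. Rocco, P. Serafino, C. Ventre. Towards better models of externalities in sponsored search auctions. *ECAI*, 2016.

[11] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 1985.

[12] J. Kleinberg, E. Ryu, É. Tardos. Calibrated recommendations for users with decaying attention. arXiv:2302.03239.

[13] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[14] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*, 2017.

[15] J. Plesník. A heuristic for the $p$-center problem in graphs. *Discrete Applied Mathematics*, 1987.

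[16] S. S. Ravi, D. Rosenkrantz, G. Tayi. Heuristic and special case algorithms for dispersion problems. *Operations Research*, 1994.

[17] E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 1984.

[18] S. Tang, J. Yuan. Cascade submodular maximization: Question selection and sequencing in online personality quiz. arXiv:1901.07708.

[19] H. Wang, S. Tu, A. Gionis. Sequential diversification with provable guarantees. arXiv:2412.10944.

[20] Y. Ye, A. Borodin. Elimination graphs. *ACM Transactions on Algorithms*, 2012.

[21] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 2007.

## A Omitted Proofs from Section 3

The value of a sequence can be computed exactly in polynomial time. It therefore suffices to bound $\mathrm{OPT}_\gamma$ from below on yes-instances and $\mathrm{OPT}_1$ from above on no-instances. All values below are polynomially bounded. By repetition, the proofs also exclude randomized algorithms under the randomized versions of the assumptions.

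### A.1 Proof of Theorem 1

For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\eta}$ from those with independence number at most $n^\eta$ [21]. Use the vertices as items. Put adjacent vertices at distance $1$ and all other pairs at distance $2$. In any sequence, the items of novelty greater than $1$ form an independent set.

(a) Let every response be $1$ for $\delta>1$ and $0$ otherwise. In a yes-instance, the $\gamma$-demanding user accepts an entire maximum independent set, since $2/\gamma>1$. In a no-instance, the real user accepts at most $n^\eta$ items. An independent set of size $k$ has sum diversity $k(k-1)$. Taking $\eta<\varepsilon/4$ proves both claims.

(b) Let $\eta=1/4$ and $\theta=\lceil\sqrt n\rceil$. Let the odds of acceptance be $\theta$ for $\delta>1$, and $\theta/\kappa$ otherwise. This response is $\kappa$-smooth. A geometric variable $Y$ on $\{0,1,\dots\}$ with mean $\theta$ has $\mathbb E[Y(Y-1)]=2\theta^2$.

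In a yes-instance, display a maximum independent set. The number of accepted items is $Y$ truncated at a value of at least $n^{3/4}$, and the truncation is negligible. Engagement is $(1-o(1))\theta$ and sum diversity is $(2-o(1))\theta^2$.

In a no-instance, the number of accepted items is stochastically dominated by $n^{1/4}+Y'$, where $Y'$ is geometric with mean $\theta/\kappa$. Engagement is at most $(1+o(1))\theta/\kappa$ and sum diversity is at most $(2+o(1))\theta^2/\kappa^2$. ∎

### A.2 Proof of Theorem 2

We use the following consequence of Manurangsi's theorem [14]. Under ETH, for every fixed $\eta>0$, no polynomial-time algorithm, given a graph and an integer $k$, distinguishes between these cases:

- **Yes:** the graph contains a $k$-clique.
- **No:** every $k$ vertices span at most $\eta\binom k2$ edges.

Fix a small rational $\zeta>0$ and take $\eta=\zeta^6/16$. We may assume that $k$ exceeds any given constant. Put $J=\lfloor\zeta\binom k2\rfloor$.

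In a no-instance, averaging shows that any $s\ge k$ vertices span at most $\eta\binom s2$ edges. So fewer than $2k/\zeta^2$ vertices span at most $2\eta k^2/\zeta^4<\zeta J$ edges. In other words,
$$\text{any }\zeta J\text{ or more distinct edges have at least }2k/\zeta^2\text{ endpoints.}\tag{2}$$

**Test sets.** Let the graph have $N\ge k$ vertices. Choose a prime $\ell\in[N/\zeta,2N/\zeta]$ and identify the vertices with distinct residues modulo $\ell$. For $(a,b)\in\mathbb Z_\ell^2$, let
$$H_{a,b}=\{v:\ (av+b)\bmod\ell<\lfloor\zeta\ell/k\rfloor\}.$$
For uniform $(a,b)$, the events $v\in H_{a,b}$ are pairwise independent, with a common probability in $[\zeta/(2k),\zeta/k]$. The union bound and Chebyshev's inequality give, respectively:

- A set of $k$ vertices meets at most a $\zeta$ fraction of the test sets.
- A set of at least $2k/\zeta^2$ vertices misses at most a $\zeta$ fraction of them.

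**Items and distances.** Create $J$ *set items* for each pair $(a,b)$, making $Z=J\ell^2$ in total. Create $\ell^2$ *edge items* for each edge, and number all edge items $e_1,\dots,e_m$. A set item and an edge item are *incident* if the test set contains an endpoint of the edge. Let $r_j=1+j/(4m)$, and define the distances between distinct items as follows:

- Two set items are at distance $2$.
- The items $e_i$ and $e_j$ are at distance $r_i+r_j$.
- A set item and $e_j$ are at distance $r_j$ if they are incident, and $3$ otherwise.

All these distances lie in $[1,3]$, and only incident pairs are at distance below $2$. A violated triangle inequality would therefore need two incident pairs as its short sides. In that case the third side is either $2\le2r_j$ or exactly $r_i+r_j$. So $d$ is a metric.

**Responses.** Set items are always accepted. Item $e_j$ is accepted with probability $p=Z/(Z+1)$ if its novelty is at least $R_j=r_j+1/(8m)$, and with probability zero otherwise. Note that $\sum_{t=1}^gp^t=Z(1-p^g)$.

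**Yes-instances.** First show the set items whose test sets miss the clique. There are at least $(1-\zeta)Z$ of them. Then show the edge items of the clique by decreasing index.

Each such $e_j$ is at distance $3\ge2R_j$ from the earlier set items. It is at distance $r_i+r_j\ge2R_j$ from each earlier $e_i$, since $i>j$. So the $2$-demanding user accepts it with probability $p$.

There are $g\ge Z/\zeta$ such edge items, and $p^{-g}\ge1+g/Z\ge1/\zeta$. They contribute at least $(1-\zeta)Z$. Hence $\mathrm{OPT}_2\ge2(1-\zeta)Z$.

**No-instances.** Take any sequence and cut it before the first item that the real user accepts with probability zero. In what remains, no edge item is preceded by an incident set item, because $r_j<R_j$.

Put $h=\lceil\zeta Z\rceil\le2\zeta Z$. If there are fewer than $h$ edge items, engagement is at most $Z+h$.

Otherwise let there be $g+h$ edge items. The last $h$ of them represent at least $\zeta J$ distinct edges. By (2) and the second property of the test sets, all but at most $\zeta Z$ set items are incident with one of these $h$ items. Each incident set item, if shown at all, comes after the first $g$ edge items. Engagement is thus at most
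$$\underbrace{\zeta Z+p^gZ}_{\text{set items}}+\underbrace{Z(1-p^g)+h}_{\text{edge items}}\le(1+3\zeta)Z.$$

So $\mathrm{OPT}_1\le(1+3\zeta)Z$ in a no-instance. The ratio $(1+3\zeta)/(2-2\zeta)$ tends to $1/2$ as $\zeta\to0$, which proves the theorem. ∎
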